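\documentclass[11pt, oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Lk}{\operatorname{Lk}}

\title{Neural ring automorphisms and the fixed codes of convex codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curto and Youngs introduced neural ring homomorphisms and showed that the image of a convex code under a corresponding code map is convex. We study fixed points in place of images. When a finite group $G$ acts on a code by neural ring automorphisms, the codewords that it fixes form the {\it fixed code}. For every nontrivial $G$ we determine, up to isomorphism, all fixed codes of convex codes, where receptive fields are open and the dimension is unrestricted. The answer depends only on the links that define local obstructions. These must be acyclic mod $p$ if $G$ is a $p$-group, and must otherwise have Euler characteristic $1$ modulo Oliver's number $n_G$. In particular, every code that contains the all-zeros word and has no local obstructions arises from an involution, and every code arises from an action of $A_5$. As an application of fixed codes, we find a convex code on seven neurons with a symmetry that no convex realization has. More generally, any nonempty family of subgroups of $G$ that is closed under conjugation and passage to subgroups is the family of geometrically realizable subgroups for some action on a convex code.
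\end{abstract}

\tableofcontents

\section{Introduction}

Many neurons fire only when a stimulus lies in a particular region, their {\it receptive field}. The sets of neurons that fire together form a {\it neural code}, and a code is {\it convex} if it can be produced by convex open receptive fields. The neural ring \cite{neuralring} records a code algebraically. In \cite{CY}, Curto and Youngs singled out the {\it neural ring homomorphisms}, which respect individual neurons, and proved that the corresponding surjective code maps preserve convexity.

Their definition gives every code a group of automorphisms. The familiar automorphisms come from symmetries of the stimulus space:

\begin{enumerate}
\item {\bf Rotation:} If identical receptive fields are evenly spaced around a circle, a rotation permutes the neurons cyclically and preserves the code.
\item {\bf Reflection:} If the place fields in an arena are mirror-symmetric, the reflection gives an involution of the code. The codewords seen along the mirror are fixed by this involution.
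\end{enumerate}

In such examples the fixed codewords form a convex code, essentially because the fixed points of the symmetry form a convex set. But an automorphism is defined without reference to receptive fields, so this argument is not available in general.\\

\noindent{\bf Questions.} Which codes occur as the fixed codewords of a group of automorphisms of a convex code? Is every such group induced by symmetries of a convex realization?\\

Our main result, Theorem~\ref{thm:main}, answers the first question for every nontrivial finite group. To put it in context, recall that in a convex code certain links must be contractible \cite{GI,MRC}, and that a failure of this condition is called a {\it local obstruction}. Convexity demands much more. The links must be collapsible \cite{CFS} and satisfy further conditions \cite{JN}, and there are geometric obstructions already on five neurons \cite{LSW}. Deciding convexity is $\exists\R$-hard \cite{KLR}. We show that fixed codes inherit none of these restrictions, apart from a homological weakening of the first. For example, the fixed codes of automorphisms of prime order $p$ are, up to isomorphism, exactly the codes whose links are acyclic mod $p$.

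The second question has a negative answer. Theorem~\ref{thm:families} describes exactly which families of subgroups can be the realizable ones.

Maps between codes have been studied further by Jeffs \cite{Jeffs}, who extended the convexity theorem of \cite{CY} to a larger class of morphisms, and by Gupta and Suhith \cite{GS}, who counted neural ring endomorphisms for certain codes. We know of no earlier work on fixed codes of convex codes. Unrealizable symmetries are known for polytopes \cite{BEK} and for line arrangements \cite{Shor}. The topological model for our main theorem, and an ingredient in its proof, is the description of fixed sets in contractible complexes due to Smith, Jones and Oliver \cite{Smith,Jones,Oliver}. The main work is to pass from contractible sets to convex ones while keeping both the combinatorial symmetry and the exact fixed code. For this we combine a cubical construction of Adiprasito, Benedetti and Funar \cite{AB,AF} with the monotonicity theorem of Cruz, Giusti, Itskov and Kronholm \cite{CGIK}.

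Section~\ref{sec:fixed} defines fixed codes and gives their basic properties. Section~\ref{sec:main} states Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sym} treats symmetric realizations.

\section{Neural ring automorphisms and the fixed code}\label{sec:fixed}

We identify a binary word with its support, so a code on $n$ neurons is a family $\C$ of subsets of $[n]$. We write $134$ for $\{1,3,4\}$, and we allow the empty code.

\begin{definition}
A {\it convex realization} of $\C$ consists of a nonempty convex open set $X\subset\R^d$ and convex open sets $U_1,\dots,U_n\subset X$ such that $\C$ is the set of words $w(x)=\{i\mid x\in U_i\}$ for $x\in X$. If one exists, $\C$ is {\it convex}, and the least possible $d$ is denoted $d(\C)$. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$, with $U_\emptyset=X$.
\end{definition}

For codes containing the all-zeros word $\emptyset$ one may take $X=\R^d$, as in \cite{CY}.

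The neural ring $R_\C$ is the ring of functions $\C\to\F_2$, with its coordinate functions $x_1,\dots,x_n$. A code map $q:\C\to\D$ corresponds to a {\it neural ring homomorphism} if its pullback sends each coordinate function to a coordinate function, to $0$, or to $1$. Choosing the matching sets among $U_i$, $\emptyset$ and $X$ turns a convex realization of $\C$ into one of $q(\C)$, with word $q(w(x))$ at $x$; compare \cite[Theorem 4.3]{CY}. We call $q$ an {\it isomorphism} if it has an inverse of the same kind. By \cite[Theorem 3.4]{CY}, isomorphisms are the compositions of permutations with additions and deletions of trivial or duplicate neurons.

\begin{definition}
Let a finite group $G$ act on $\C$ by automorphisms, that is, by isomorphisms $\C\to\C$. The {\it fixed code} is
$$\C^G=\{c\in\C\mid gc=c\text{ for all }g\in G\}.$$
A convex realization is {\it $G$-symmetric} if $G$ acts affinely on $\R^d$, preserving $X$, with $w(gx)=gw(x)$ for all $g\in G$ and $x\in X$.
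\end{definition}

All actions on codes below are by automorphisms. Once trivial and duplicate neurons are deleted, the elements $x_1,\dots,x_n,0,1$ are distinct, and an automorphism permutes the $x_i$. We may therefore always assume that $G$ acts by permuting neurons. The neural ring of $\C^G$ is then the quotient of $R_\C$ by the relations $x_i=x_{gi}$.

\begin{proposition}\label{prop:slice}
If $\C$ has a $G$-symmetric convex realization, then $\C^G$ is convex.
\end{proposition}

To study $\C^G$ without such a realization, we use two kinds of complexes. Let $\Delta(\D)$ be the smallest simplicial complex containing $\D\cup\{\emptyset\}$.

\begin{definition}
The {\it links of $\D$} are the complexes
$$\Lk(\sigma)=\{\tau\mid \tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta(\D)\},\qquad \sigma\in\Delta(\D)\setminus\D.$$
The {\it order complex} $F(\D)$ has the codewords as vertices and the chains under inclusion as simplices. We write $F(\D)_\sigma$ for the subcomplex spanned by the codewords containing $\sigma$.
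\end{definition}

The links of a convex code are contractible \cite{GI,MRC}. Indeed, $\Lk(\sigma)$ is the nerve of the cover of $U_\sigma$ by the sets $U_\sigma\cap U_i$ with $i\notin\sigma$. A code containing $\emptyset$ has no local obstructions precisely when all its links are contractible. The empty code has one link, which is empty as a space.

\begin{proposition}\label{prop:links}
Consider any one of the following properties of a complex: it is contractible; it is $\F_p$-acyclic (has the $\F_p$-homology of a point); its Euler characteristic is $1$ modulo a given $m\geq0$. All links of $\D$ have this property if and only if $F(\D)_\sigma$ has it for all $\sigma\in\Delta(\D)$.
\end{proposition}

\subsection{Realizations and links: a closer look}

We need the monotonicity theorem \cite[Theorem 1.3]{CGIK} in a form that respects symmetry.

\begin{lemma}\label{lem:mono}
If $\C_0$ is convex and $\C_0\subset\C\subset\Delta(\C_0)$, then $\C$ is convex. If moreover $G$ permutes the neurons, preserving both codes, and $\C_0$ has a $G$-symmetric convex realization, then so does $\C$.
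\end{lemma}

\begin{proof}
Take a realization of $\C_0$. We may assume that $d\geq1$, that $X$ is bounded, and that $G$ acts by isometries. For $c\in\C$ the set $U_c$ is nonempty. Let $f_c$ be the signed distance to its boundary, a concave function that is positive exactly on $U_c$. Define convex open sets
\begin{align*}
X'&=\{(x,y)\in X\times\R^\C\mid y_c<f_c(x)\text{ for all }c,\ \ y_c+y_{c'}<0\text{ for all }c\neq c'\},\\
U_i'&=\{(x,y)\in X'\mid x\in U_i,\ \ y_c<0\text{ whenever }i\notin c\}.
\end{align*}
At a point of $X'$, at most one $y_c$ is nonnegative. If none is, the word is $w(x)\in\C_0$. If $y_c\geq0$, then $x\in U_c$ and the word is $c$. Every $c$ occurs: take $x\in U_c$, $y_c=0$, and the other coordinates very negative. The construction is equivariant when $G$ permutes the coordinates of $\R^\C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
The fixed points of $G$ in $X$ form a nonempty, relatively open convex set. Restricting the realization to it gives a convex code $\C_0\subset\C^G$. For $c\in\C^G$, the convex set $U_c$ is nonempty and invariant, so averaging an orbit gives a fixed point in it. Hence $\C^G\subset\Delta(\C_0)$, and Lemma~\ref{lem:mono} applies.
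\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:links}]
Write $F=F(\D)$. If $\sigma\in\D$, then $F_\sigma$ is a cone. If $\sigma\in\Delta(\D)\setminus\D$, then $F_\sigma$ is covered by the subcomplexes $F_{\sigma\cup\{i\}}$ with $i\notin\sigma$. The nerve of this cover is $\Lk(\sigma)$, and its nonempty intersections are the $F_\tau$ with $\sigma\subsetneq\tau\in\Delta(\D)$. If these all have the property, then $F_\sigma$ has it exactly when $\Lk(\sigma)$ does. In the three cases this follows from the nerve theorem, its homological version, and inclusion--exclusion. Downward induction on $\sigma$ finishes the proof.
\end{proof}

\section{Fixed codes of convex codes}\label{sec:main}

We begin with the classical topological result. All polyhedra below are compact, and PL means piecewise linear.

\begin{theorem}[Smith \cite{Smith}, Jones \cite{Jones}, Oliver \cite{Oliver}]\label{thm:SJO}
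Let $G$ be a nontrivial finite group. A polyhedron $F$, possibly empty, is the fixed set of a PL action of $G$ on a contractible polyhedron if and only if
\begin{enumerate}
\item $F$ is $\F_p$-acyclic, when $|G|$ is a power of the prime $p$;
\item $\chi(F)\equiv1\pmod{n_G}$, when $|G|$ is not a prime power.
\end{enumerate}
In (2), the integer $n_G\geq0$ depends only on $G$. It is $0$ if $G$ is cyclic, and $1$ if $G$ is not solvable.
\end{theorem}

Actions here need not be faithful. The theorem is usually stated for finite $G$-CW complexes. The PL form follows by simplicial approximation of the attaching maps, one orbit of cells outside $F$ at a time.

We call a complex {\it $G$-admissible} if it satisfies the condition in Theorem~\ref{thm:SJO}. Our main theorem says that admissibility of the links is the only constraint on a fixed code.

\begin{theorem}\label{thm:main}
Let $G$ be a nontrivial finite group. A code $\D$ is isomorphic to the fixed code of an action of $G$ on a convex code if and only if every link of $\D$ is $G$-admissible.

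In that case the convex code $\C$ can be chosen so that $G$ acts faithfully, and so that $\C^G$ is exactly $\D$ with always-silent neurons appended.
\end{theorem}

For the trivial group, the fixed codes are just the convex codes. For any other given group, the theorem shows that they can be recognized by computing homology. It also settles the question for arbitrary neural ring endomorphisms.

\begin{corollary}\label{cor:endo}
For a code $\D$, the following are equivalent:
\begin{enumerate}
\item $\D$ is isomorphic to $\{c\in\C\mid q(c)=c\}$ for some convex code $\C$ and some $q:\C\to\C$ corresponding to a neural ring homomorphism.
\item The same holds with $q$ an automorphism of order $6$.
\item Every link of $\D$ has Euler characteristic $1$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $K$ be a simplicial complex on the neurons $2,\dots,n$, and let
$$\D_K=\{\emptyset\}\cup\{\{1\}\cup\tau\mid\emptyset\neq\tau\in K\}.$$
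One link of $\D_K$ is $K$, and the others are cones. None of the following three codes is convex.
\begin{enumerate}
\item If $K$ triangulates the real projective plane, then $\D_K$ arises from a convex code by an automorphism of any odd prime order, but not by an involution.
\item If $K$ is the disjoint union of a point and a circle, then $\D_K$ arises from an automorphism of order $6$, but from no group of prime power order.
\item If $K$ is two points, then $\D_K=\{\emptyset,12,13\}$ arises from no single endomorphism. Like every code, it arises from an action of $A_5$.
\end{enumerate}
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Necessity follows quickly from Theorem~\ref{thm:SJO}, and we leave it to the end. For sufficiency, fix $G\neq1$ and a code $\D$ on $n\geq1$ neurons, and put $\Delta=\Delta(\D)$. There are four steps:

\begin{enumerate}
\item Enlarge $F(\D)$ to a space with a $G$-action in which the nonempty intersections of fields are contractible, adding no fixed points.
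\item Enlarge it again so that it collapses onto a standard model of $\Delta$.
\item Forget the action, and present the result as an image of a convex set.
\item Cover the non-fixed part by new receptive fields whose intersection pattern is symmetric, although their shapes need not be.
\end{enumerate}

The first two steps use standard devices from transformation groups and from Whitehead's simple homotopy theory. We use basic PL topology as in \cite{RS}. In particular, we use the following {\it ball fact} \cite[Chapter 3]{RS}. If a PL $(k-1)$-ball $J$ lies in the boundary of a PL $k$-ball $\beta$, then the closure of $\partial\beta\setminus J$ is a PL ball, and the map $z\mapsto(z,0)$ on $J$ extends to a PL homeomorphism $\beta\to J\times[0,1]$.

\begin{definition}
A {\it labelled polyhedron} is a polyhedron $Z$ with subpolyhedra $Z_1,\dots,Z_n$. The {\it label} of $z\in Z$ is $\{i\mid z\in Z_i\}$. We write $Z_\sigma=\bigcap_{i\in\sigma}Z_i$, with $Z_\emptyset=Z$. We call $Z$ {\it good} if $Z_\sigma$ is contractible for $\sigma\in\Delta$ and empty for $\sigma\notin\Delta$.
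\end{definition}

Subpolyhedra inherit labels. Homeomorphisms of labelled polyhedra, and actions on them, are always PL and preserve labels. The complex $F=F(\D)$ is labelled by the subcomplexes $F_{\{i\}}$. An interior point of a simplex is labelled by the smallest codeword in the chain, so the set of labels of $F$ is exactly $\D$.

\begin{lemma}\label{lem:step1}
If every link of $\D$ is $G$-admissible, then $G$ acts on a good labelled polyhedron $M$ with $M^G=F$.
\end{lemma}

\begin{proof}
First, any $G$-polyhedron $A$ with admissible fixed set lies in a contractible $G$-polyhedron with the same fixed set. To see this, barycentrically subdivide an invariant triangulation, so that $A^G$ is the full subcomplex on the fixed vertices. Let $A_0$ be the full subcomplex on the other vertices. Theorem~\ref{thm:SJO} gives a contractible $W$ with $W^G=A^G$. Then
$$A\subset A^G*A_0\subset W*A_0,$$
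and the last join is contractible with fixed set $A^G$.

Now start with $M=F$ and the trivial action, and treat the faces $\sigma\in\Delta$ in order of decreasing size. The current $M_\sigma$ has fixed set $F_\sigma$, which is admissible by Proposition~\ref{prop:links}. Enlarge $M_\sigma$ as above, glue the result to $M$ along $M_\sigma$, and give all new points the label $\sigma$. This makes $M_\sigma$ contractible and adds no fixed points. It changes $M_\tau$ only for $\tau\subset\sigma$, so the faces already treated are unaffected.
\end{proof}

An {\it elementary expansion} of a labelled polyhedron attaches $J\times[0,1]$ along a PL ball $J=J\times\{0\}$ in it, with all new points carrying one and the same label. An {\it expansion} is the result of finitely many elementary expansions. If the new label is $\lambda$, then $J\subset Z_\lambda$, since the sets $Z_i$ remain closed. So each $Z_\sigma$ either is unchanged or gains all of $J\times[0,1]$. Hence an expansion of a good polyhedron is good.

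Our standard model is the cubical complex
$$B=\{z\in[0,1]^n\mid\{i\mid z_i<1\}\in\Delta\},\qquad B_i=\{z\in B\mid z_i=0\}.$$
It is good, since for $\sigma\in\Delta$ the set $B_\sigma$ is star-shaped about the point that is $0$ on $\sigma$ and $1$ elsewhere. If $Y$ contains $B$, let $Y^+$ be the result of attaching a collar $B\times[0,1]$ along $B=B\times\{1\}$, where $(z,t)$ has the label of $z$. This is an expansion of $Y$: add the prisms over the cubes of $B$ in order of increasing dimension, using the ball fact.

\begin{lemma}\label{lem:step2}
Let $G$ act on a good labelled polyhedron $M$. Then there are an expansion $S$ of $B$ and an action of $G$ on $S^+$ that has a free orbit and whose fixed set is a copy of $M^G$ contained in $S$.
\end{lemma}

\begin{proof}
Recall that a cube $N$ collapses onto any contractible polyhedron $A$ in its interior, provided that $\dim N\geq\max(6,\dim A+3)$. Indeed, let $N_0\subset\operatorname{int}N$ be a regular neighborhood of $A$. By general position, $\partial N_0$ and $N\setminus\operatorname{int}N_0$ are simply connected. By excision and duality, the latter is an $h$-cobordism between $\partial N_0$ and $\partial N$. It is therefore a product \cite[Chapter 6]{RS}, so $N$ collapses to $N_0$ and then to $A$.

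We use this to find a common expansion $Y$ of $M$ and $B$. List the faces of $\Delta$ as $\sigma_1,\dots,\sigma_r=\emptyset$ in order of decreasing size, and start with $Y=M\sqcup B$. At step $j$, embed the current $Y_{\sigma_j}$ in the interior of a cube $N^j$ of sufficiently large dimension. Glue $N^j$ to $Y$ along it, and give the new points the label $\sigma_j$. At the end we have $Y_{\sigma_j}=N^j$ for all $j$.

Put $M^j=M\cup N^1\cup\dots\cup N^j$, and suppose that $M^{j-1}$ is an expansion of $M$. Then it is good, so $M^{j-1}\cap N^j=(M^{j-1})_{\sigma_j}$ is contractible. This set lies in the polyhedron embedded at step $j$, so $N^j$ collapses onto it. All points of $N^j\setminus M^{j-1}$ have label exactly $\sigma_j$, because points with larger labels lie in earlier cubes. Thus $M^j$ is an expansion of $M^{j-1}$. By induction, $Y=M^r$ is an expansion of $M$. The same argument shows that $Y$ is an expansion of $B$.

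Now glue $|G|$ copies of $Y^+$ along $M$:
$$Z=(G\times Y^+)/\!\sim,\qquad (g,z)\sim(1,gz)\ \text{ for }z\in M.$$
Left multiplication defines an action that extends the one on $M$ and is free outside $M$. Since $G\neq1$, we have $Z^G=M^G$. Let $S$ be the union of $\{1\}\times Y$ with the copies $\{g\}\times Y^+$ for $g\neq1$, so that $Z=S^+$. Since $Y^+$ is an expansion of $M$, the polyhedron $S$ is an expansion of $\{1\}\times Y$, and hence of $B$.
\end{proof}

We now bring in convexity. For a finite set $E$, let $\kappa:\R^E\to[0,1]^E$ be the map that clips each coordinate: $\kappa(x)_e=\min(1,\max(0,x_e))$.

\begin{definition}
A {\it clipped complex} is a subcomplex $Z$ of a cube $[0,1]^E$, labelled by sets
$$Z_i=\{z\in Z\mid z_e=0\text{ for all }e\in E_i\},\qquad E_i\subset E,$$
for which there is a convex open set $P\subset\R^E$ with two properties:
\begin{enumerate}
\item[(i)] $\kappa(P)\subset Z$.
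\item[(ii)] Every $z\in Z$ has a {\it deep lift}: a point $x\in P$ with $\kappa(x)=z$, such that $x_e<-1$ when $z_e=0$ and $x_e>2$ when $z_e=1$.
\end{enumerate}
\end{definition}

The model $B$ is clipped, with $E_i=\{i\}$ and
$$P=\Big\{x\in\R^n\ \Big|\ \sum_{i\in\tau}(x_i-1)>0\text{ for all }\tau\notin\Delta\Big\}.$$
For (i), the set $\{i\mid x_i<1\}$ must lie in $\Delta$, since its sum is not positive. For (ii), replace the coordinates $0$ and $1$ of $z$ by $-2$ and $3n+1$. Every $\tau\notin\Delta$ contains an $i$ with $z_i=1$, so its sum is at least $3n-3(n-1)>0$.

The cubes in the next lemma are indexed by chains, as in the construction of nonpositively curved metrics on collapsible complexes; see \cite{AB} and the proof of \cite[Proposition 15]{AF}. What we add is the convex set lying over them.

\begin{lemma}\label{lem:attach}
Let $Z$ be a clipped complex, $\lambda\subset[n]$, and $J\subset Z_\lambda$ a subcomplex. Then there is a clipped complex $Z'=Z\cup\widehat J$, where $\widehat J$ is a subcomplex with $Z\cap\widehat J=J$, in which old points keep their labels and new points have label $\lambda$. There is also a PL homeomorphism $\widehat J\to J\times[0,1]$ sending each $z\in J$ to $(z,0)$.
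\end{lemma}

\begin{proof}
Let $\J$ be the set of nonempty closed cubes of $J$. Identify $Z$ with $Z\times\{0\}\subset[0,1]^E\times[0,1]^\J$, and define the subcomplex
$$\widehat J=\{(z,y)\in J\times[0,1]^\J\mid\text{the cubes $Q$ with $y_Q>0$ form a chain and all contain $z$}\}.$$
Put $E_i'=E_i$ for $i\in\lambda$, and $E_i'=E_i\cup\J$ otherwise. This gives the required labels. Let $P'$ consist of the points $(x,y)\in P\times\R^\J$ such that
\begin{align*}
y_Q+y_{Q'}&<0 &&\text{if $Q$ and $Q'$ are incomparable,}\\
y_Q&<-3x_e &&\text{if $z_e=0$ throughout $Q$,}\\
y_Q&<3(x_e-1) &&\text{if $z_e=1$ throughout $Q$.}
\end{align*}
At a point of $P'$, the cubes with $y_Q>0$ form a chain and contain $\kappa(x)$. This proves (i). Given $(z,y)\in Z'$, take a deep lift $x$ of $z$, replace each coordinate $y_Q=1$ by $3$, and replace each $y_Q=0$ by a very negative number. When $y_Q>0$ we have $z\in Q$, so the right sides of the last two inequalities exceed $3$. This proves (ii).

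We build the homeomorphism over the cubes of $J$ in order of increasing dimension, sending $\widehat Q$ to $Q\times[0,1]$. Here $\widehat Q\subset\widehat J$ is the same construction applied to the complex of faces of $Q$. It meets the part already treated in $\widehat{\partial Q}$. The coordinate $y_Q$ is unconstrained on $\widehat Q$, so
$$\widehat Q=(Q\cup\widehat{\partial Q})\times[0,1].$$
The map already constructed, together with $z\mapsto(z,0)$ on $Q$, identifies $Q\cup\widehat{\partial Q}$ with the ball $(Q\times\{0\})\cup(\partial Q\times[0,1])$ in the boundary of $Q\times[0,1]$. By the ball fact, it extends to $\widehat Q$.
\end{proof}

Lemma~\ref{lem:attach} attaches only along subcomplexes, while an expansion of $B$ may use arbitrary PL balls. The collar lets us bridge this difference.

\begin{lemma}\label{lem:step3}
Let $S$ be an expansion of $B$, and let $A\subset S$ be a subpolyhedron. Then there is a homeomorphism from $S^+$ to a clipped complex that takes $A$ onto a subcomplex.
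\end{lemma}

\begin{proof}
We work with finite regular cell complexes whose closed cells are PL balls, with labels constant on open cells. A {\it cellular collapse} successively removes pairs $(\alpha,\beta)$ of cells with the same label, where $\beta$ is the only remaining cell properly containing $\alpha$.

Suppose that a convex cell $Q$ is bisected by a hyperplane into $Q^+$, $Q^-$ and $Q^0$, its boundary having been cut already. A cellular collapse survives this operation; compare \cite[Section 12]{Forman}. A pair $(Q,\beta)$ is replaced by $(Q^+,\beta)$ followed by $(Q^0,Q^-)$. A pair $(\alpha,Q)$, where say $\alpha\subset Q^+$, is replaced by $(\alpha,Q^+)$ followed by $(Q^0,Q^-)$. If $Q$ is never removed, the pairs stay the same. Cutting a complex of convex polytopes by a hyperplane is a sequence of such bisections, taken in order of increasing dimension.

We claim that $S$ can be identified with a complex $K$ of convex polytopes in a Euclidean space, which collapses cellularly onto a subdivision $K_B$ of $B$ obtained by bisections. Start with the cubes of $B$. For each elementary expansion, cut by finitely many hyperplanes so that the attaching ball becomes a subcomplex. Then use a new coordinate to add the cells $Q\times\{1\}$ and $Q\times[0,1]$ for each cell $Q$ of that ball. These pairs can be removed in order of decreasing dimension, which proves the claim. After further cuts, $A$ is a subcomplex of $K$.

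The product complex $B\times[0,1]$ collapses cellularly onto $B\times\{0\}$. Apply the bisections that produce $K_B$ to its top $B\times\{1\}$ only, and glue on $K$. This gives a cell structure on $S^+$ that collapses cellularly onto the {\it unsubdivided} complex $B\times\{0\}$, which is clipped.

Now reverse this collapse. We maintain a homeomorphism $h$ onto a clipped complex that takes each cell onto a subcomplex. Let $(\alpha,\beta)$ be the next pair to be added, with label $\lambda$, and let $J$ be the closure of $\partial\beta\setminus\alpha$. This is a ball made of cells already present, and their labels contain $\lambda$. Apply Lemma~\ref{lem:attach} to $h(J)$. By the ball fact, $h$ extends to take $\beta$ onto $\widehat{h(J)}$. It takes $\alpha$ onto the closure of the complement of $h(J)$ in the boundary of this cubical ball, which is again a subcomplex.
\end{proof}

The action of $G$ on the resulting clipped complex is PL, but it need not respect the cubes. This is enough to give a symmetric code.

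\begin{lemma}\label{lem:step4}
Let $G$ act on a clipped complex $Z$, with a free orbit. Suppose that $Z^G$ is a cubical subcomplex whose set of labels is $\D$. Then $G$ acts faithfully on a convex code $\C$ such that $\C^G$ is $\D$ with silent neurons appended.
\end{lemma}

\begin{proof}
{\bf The code.} Choose a triangulation $T_0$ subdividing the cubes of $Z$, such that every $g\in G$ is affine on every simplex. The common refinement of the triangulations $gT_0$ is an invariant complex of convex polytopes. Let $T$ be its barycentric subdivision. Then $G$ acts simplicially on $T$, and an element that preserves a simplex fixes it pointwise. Each $Z_\sigma$ is an invariant subcomplex of $T$. Below, simplices are closed and nonempty.

Introduce one new neuron for each simplex of $T$ not contained in $Z^G$. Let $\C$ consist of the words of $\D$, together with all words $\sigma\cup\gamma$ such that $\sigma\subset[n]$ and $\gamma$ is a nonempty chain of new neurons whose smallest member meets $Z_\sigma$. The group acts on $\C$ by permuting the new neurons. The action is faithful, since some simplex $s$ has trivial stabilizer and $\{s\}\in\C$. If $G$ preserved a chain $\gamma$, it would preserve each member, and these would lie in $Z^G$. Hence $\C^G=\D$. It remains to prove that $\C$ is convex.

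{\bf The fields.} Distances are taken in the maximum norm. By compactness, choose $0<\eta<1/2$ so that for all $s\in T$ and $\sigma\subset[n]$,
\begin{equation}\label{eq:eta}
\text{if $s$ has a point $z$ with $z_e<2\eta$ for all $e\in\textstyle\bigcup_{i\in\sigma}E_i$, then $s$ meets $Z_\sigma$.}
\end{equation}
For $i\in[n]$, put $O_i=\{z\in Z\mid z_e<\eta\text{ for all }e\in E_i\}$. For every $s\in T$, we will choose a compact convex set $K_s$ in the relative interior of $s$ and a number $0<\varepsilon_s<\eta$, and let $O_s$ be the open $\varepsilon_s$-neighborhood of $K_s$ in $Z$. We require the following:
\begin{enumerate}
\item[(a)] Each $s$ is covered by the sets $O_t$ with $t\subset s$.
\item[(b)] For every chain $s_0\subsetneq\dots\subsetneq s_k$ and vertex $v$ of $s_0$, the set $O_{s_0}\cap\dots\cap O_{s_k}$ contains a point of $s_k$ at distance less than $\eta$ from $v$.
\item[(c)] The closure of $O_s$ misses every simplex not containing $s$, and $O_s\cap O_t=\emptyset$ when $s$ and $t$ are incomparable.
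\item[(d)] The set $P\cap\kappa^{-1}(O_s)$ is convex.
\end{enumerate}

Make these choices in order of increasing dimension. The part of $s$ not covered by the $O_t$ with $t\subsetneq s$ is compact and lies in the relative interior. For each chain ending at $s$ and each $v$ as in (b), pick a relative interior point of $s$ that lies in $O_{s_0}\cap\dots\cap O_{s_{k-1}}$ and is at distance less than $\eta$ from $v$. Such a point exists by openness and (b) for the shorter chain; if $k=0$, any interior point near $v$ will do. Let $K_s$ be the convex hull of these points and the uncovered part. This gives (a) and (b).

The set $K_s$ misses every simplex not containing $s$. By (c) for earlier simplices, it also misses the closure of $O_t$ for every earlier incomparable $t$. So (c) holds for small $\varepsilon_s$. Finally, $K_s$ lies in a single open face of $[0,1]^E$. For small $\varepsilon_s$, the preimage under $\kappa$ of its $\varepsilon_s$-neighborhood in the cube is a product. The factors are a convex set in the free coordinates of that face, and half-lines $(-\infty,\varepsilon_s)$ or $(1-\varepsilon_s,\infty)$ in the other coordinates. This gives (d).

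Let $\C_0$ be the code cut out on $Z$ by the sets $O_i$, $i\in[n]$, and $O_s$, $s\not\subset Z^G$. Their preimages in $P$ are convex and open, and $\kappa(P)=Z$. So $\C_0$ is convex. By Lemma~\ref{lem:mono}, it suffices to show that $\C_0\subset\C\subset\Delta(\C_0)$.

{\bf The first inclusion.} Let $z\in Z$ have the word $\sigma\cup\gamma$ in $\C_0$. If $\gamma\neq\emptyset$, it is a chain by (c). Its smallest member has a point at distance less than $\eta$ from $z$, and so meets $Z_\sigma$ by \eqref{eq:eta}. Thus $\sigma\cup\gamma\in\C$.

If $\gamma=\emptyset$, then by (a) there is a point $a\in Z^G$ at distance less than $\eta$ from $z$. Define $a'_e=0$ when $z_e<\eta$, and $a'_e=a_e$ otherwise. Only coordinates with $a_e<2\eta<1$ are changed. So $a'$ lies in the smallest closed cube containing $a$, and hence in $Z^G$. Also, $z_e\geq\eta$ implies $a_e>0$, so $a'_e=0$ exactly when $z_e<\eta$. The label of $a'$ is therefore $\sigma$, and $\sigma\in\D$.

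{\bf The second inclusion.} Since $Z_i\subset O_i$, we have $\D\subset\Delta(\C_0)$. For any other word $\sigma\cup\gamma\in\C$, the smallest member of $\gamma$ has a vertex $v\in Z_\sigma$. The point given by (b) lies in $O_s$ for all $s\in\gamma$, and in $O_i$ for all $i\in\sigma$. So $\sigma\cup\gamma\in\Delta(\C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the links of $\D$ are $G$-admissible. Lemmas~\ref{lem:step1} and \ref{lem:step2} give an action on some $S^+$ with a free orbit and with fixed set $F(\D)\subset S$. By Lemma~\ref{lem:step3}, we may transfer this action to a clipped complex in which the fixed set is a subcomplex. Lemma~\ref{lem:step4} then gives the required code.

Conversely, let $G$ act on a convex code $\C$ by permuting neurons. Given $\sigma\in\Delta(\C^G)$, put $\bar\sigma=\bigcup_{g}g\sigma$. Then $\bar\sigma\in\Delta(\C)$, so $F(\C)_{\bar\sigma}$ is contractible by Proposition~\ref{prop:links}. This complex is invariant. An invariant chain of codewords is fixed elementwise, so its fixed set is $F(\C^G)_\sigma$. By Theorem~\ref{thm:SJO}, that fixed set is $G$-admissible.

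Permuting neurons, or adding or deleting trivial or duplicate ones, does not change the collection of complexes $F(\,\cdot\,)_\sigma$. Hence, if $\D\cong\C^G$, then $F(\D)_\sigma$ is $G$-admissible for all $\sigma\in\Delta(\D)$. By Proposition~\ref{prop:links}, so are the links of $\D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:endo}]
Theorem~\ref{thm:main} for the cyclic group of order $6$ shows that (3) implies (2), and (2) clearly implies (1). Given (1), choose $k\geq1$ so that $q^k$ is idempotent. The image $\C'=q^k(\C)$ is convex and contains every fixed codeword of $q$. On $\C'$, the map $q$ is an automorphism with inverse $q^{k-1}$. It defines an action of the cyclic group $G$ of order $6k$. Since $n_G=0$, Theorem~\ref{thm:main} gives (3).
\end{proof}

\begin{remark}
The proof gives no useful bound on the number of new neurons or on $d(\C)$. It also relies on openness through Lemma~\ref{lem:mono}, and we make no claim about closed receptive fields.
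\end{remark}

\section{Neural ring automorphisms and symmetric realizations}\label{sec:sym}

We now return to the second question of the introduction.

\begin{definition}
Let $G$ act on a convex code $\C$. A subgroup $H\leq G$ is {\it realizable} if $\C$ has an $H$-symmetric convex realization in some dimension.
\end{definition}

By Proposition~\ref{prop:slice}, a subgroup with a non-convex fixed code is not realizable, and Theorem~\ref{thm:main} supplies many such examples. A small explicit construction lets us control all subgroups at once.

\begin{theorem}\label{thm:families}
Let $G$ be a finite group and $\mathcal F$ a family of subgroups. Then $\mathcal F$ is the family of realizable subgroups for some action of $G$ on a convex code $\C$ if and only if $\mathcal F$ is nonempty and closed under conjugation and passage to subgroups. In that case the action can be chosen faithful, with $\emptyset\in\C$ and $d(\C)\leq4$.
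\end{theorem}

Taking $\mathcal F$ to be the proper subgroups gives the following.

\begin{corollary}
Every nontrivial finite group acts faithfully on a convex code in such a way that all its proper subgroups are realizable, but the group itself is not.
\end{corollary}

The construction starts from the code
$$\LL=\{2345,\,123,\,134,\,145,\,13,\,14,\,23,\,34,\,45,\,3,\,4,\,\emptyset\},$$
which Lienkaemper, Shiu and Woodstock proved to be non-convex \cite[Theorem 3.1]{LSW}. For a nonempty finite set $\Omega$ of new neurons, put
$$\C_\Omega=\LL\cup\{\sigma\cup\{\omega\}\mid\sigma\subset134,\ \omega\in\Omega\}.$$
We show below that $\C_\Omega$ is convex.

\begin{example}
The first example gives a large class of codes whose symmetries are all realizable. The other two concern the convex code $\C=\C_{\{6,7\}}$ on seven neurons.
\begin{enumerate}
\item If a nonempty code contains all intersections of its maximal codewords, then its full automorphism group is realizable. Following \cite{CGIK}, take one coordinate $y_m$ for each maximal codeword $m$. Let $X$ be the affine space $\sum y_m=1$, and let $U_i$ be defined by $y_m<0$ for all $m$ not containing $i$. The word at $y$ is the intersection of the $m$ with $y_m\geq0$. This realization is symmetric, and Lemma~\ref{lem:mono} adds the remaining codewords.

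\item The transposition $(6\,7)$ of $\C$ has fixed code $\LL$, so it is not realizable. Neurons $6$ and $7$ are interchangeable in the code, but no convex realization is symmetric under their exchange.

\item The involution $g=(2\,5)(3\,4)(6\,7)$ of $\C$ has fixed code $\{\emptyset,34,134,2345\}$, which is convex in dimension $1$. Nevertheless $g$ is not realizable, so the converse of Proposition~\ref{prop:slice} fails. In a symmetric realization, take a point $a$ with word $123$. Then $ga$ has word $145$. Their midpoint is fixed and lies in $U_1$, so it has word $134$. The line through these points thus meets $U_{23}$, $U_{34}$ and $U_{45}$, whose pairwise intersections all equal $U_{2345}\neq\emptyset$. By \cite[Lemma 3.2]{LSW}, a line meeting three such convex open sets meets their common intersection, say at $b$. The point $b$ is not between $a$ and $ga$, since it is not in $U_1$. So either $a\in[b,ga]\subset U_5$ or $ga\in[a,b]\subset U_2$, and both are impossible.
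\end{enumerate}
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
The trivial subgroup is realizable, and so is any subgroup of a realizable group. Relabelling an $H$-symmetric realization by $g$ gives a $gHg^{-1}$-symmetric one. So the conditions are necessary.

Conversely, let $\Omega$ be the disjoint union of the coset spaces $G/K$ for $K\in\mathcal F$. Then $G$ acts faithfully on $\Omega$ and on $\C=\C_\Omega$. A subgroup fixes an element of $\Omega$ exactly when it belongs to $\mathcal F$.

{\bf Subgroups outside $\mathcal F$:} If $H$ fixes no element of $\Omega$, then $\C^H$ is $\LL$ with silent neurons appended. By Proposition~\ref{prop:slice}, $H$ is not realizable.

{\bf Subgroups in $\mathcal F$:} Suppose that $H$ fixes $\omega_0\in\Omega$. In $\R^3$, put
\begin{align*}
U_1&=\{x+y+z>1\}, & U_3&=\{y<0\},\qquad U_4=\{x<0\},\\
U_2&=\{y<0,\ z<0,\ x+2y<0\}, & U_5&=\{x<0,\ z<0,\ 2x+y<0\}.
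\end{align*}
We have $U_2\subset U_3$ and $U_5\subset U_4$. Both $U_2\cap U_4$ and $U_3\cap U_5$ equal the open negative orthant, where the word is $2345$. So a word containing $2$ or $5$ is one of $23$, $123$, $45$, $145$ and $2345$. All other words are subsets of $134$, and the only such subset outside $\LL$ is $1$. The words $123$ and $145$ occur at $(7,-4,-1)$ and $(-4,7,-1)$.

Next, put
$$V=U_1\cap\{x+3y>-1,\ 3x+y>-1\}.$$
Points with word $1$ have $x,y\geq0$, so they lie in $V$. On $U_1\cap U_2$ we have $x+y>1$ and $x+2y<0$, and hence $x+3y<-1$. Thus $V$ misses $U_2$, and likewise $U_5$. It meets $U_{134}$ at $(-\frac1{10},-\frac1{10},2)$. The open ball of radius $1/4$ about $p=(-1,-1,5)$ misses $V$, and has word $134$ throughout.

Now work in $\R^3\times\R^\Omega$, with $H$ permuting the basis vectors $e_\omega$ of the second factor. Give neuron $i\in[5]$ the field $U_i\times\R^\Omega$, and give $\omega_0$ the field $V\times\R^\Omega$. Give each $\omega\neq\omega_0$ the open ball of radius $1/4$ about $(p,e_\omega)$. This realization is $H$-symmetric. The fields indexed by $\Omega$ are pairwise disjoint and avoid the fields of $2$ and $5$, and the word $1$ no longer occurs. So its code $\C_0$ is contained in $\C$. Moreover $\C_0$ contains the maximal words of $\C$, namely $2345$, $123$, $145$, and $134\cup\{\omega\}$ for $\omega\in\Omega$. By Lemma~\ref{lem:mono}, $\C$ is convex and $H$ is realizable.

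{\bf Dimension:} If symmetry is not required, we can stay in $\R^3$ and use disjoint small balls near $p$. By \cite[Theorem 1.3]{CGIK}, adding non-maximal codewords raises the minimal embedding dimension by at most one. Hence $d(\C)\leq4$.
\end{proof}

\end{document}
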